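# A Short Proof of the Finite-Sample Regret Bound for Distributionally Robust Offline Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2021) showed that plug-in robust value iteration has $O_P(1/\sqrt n)$ regret in discounted tabular reinforcement learning when rewards and transitions are both perturbed within Kullback–Leibler balls. We give a short, self-contained proof under their sampling assumptions: independent data, uniformly drawn states, and overlap. The proof rests on one deterministic inequality, which bounds the error of a robust mean by the error of the empirical distribution function. This inequality treats rewards and transitions alike and does not require locating an optimal dual variable. The resulting regret bound has an explicit, environment-dependent constant. It holds for every sample size, every positive radius and all bounded reward distributions, with or without a density.

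## 1 Introduction

Offline reinforcement learning (RL) selects a policy from data recorded in the past, and the environment may have changed by the time the policy is used. Distributionally robust RL guards against this by scoring each policy in the least favorable environment near the original one. Zhou et al. (2021) studied the tabular problem with Kullback–Leibler (KL) neighborhoods of radius $\delta$. Their main result (Theorem 2 there) says that for $n\ge N$, with probability at least $1-\varepsilon$, the policy $\hat\pi$ learned from $n$ samples has robust regret

$$
R^{\rm rob}(\hat\pi)\le \frac{C}{(1-\gamma)\delta}\sqrt{\frac{|\mathcal S|^2\log(|\mathcal S||\mathcal A|/\varepsilon)}{\eta n}}. \tag{1}
$$

Here $\gamma$ is the discount factor, $\eta$ is the overlap parameter, and $C$ and $N$ depend on the environment.

The difficulty comes from the dual formula for the worst-case mean of a variable $X$,

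$$
\sup_{\alpha>0}\{-\alpha\log Z(\alpha)-\alpha\delta\},\qquad Z(\alpha)=\mathbb E\,e^{-X/\alpha}.
$$

As $\alpha\downarrow0$, the moment $Z(\alpha)$ can vanish, and the logarithm magnifies sampling error. The original proof therefore locates both the population and the empirical maximizer (Lemma 4 there). It treats zero and positive maximizers separately and sets aside the radii on the boundary between the two cases. It then uses Wasserstein concentration for rewards and Hoeffding's inequality for transitions, collecting several sample-size thresholds along the way.

For finitely supported distributions, a shorter argument is now standard. If every empirical probability is within a factor $1\pm t$ of the truth, then so is $Z(\alpha)$, for all $\alpha$ (Yang et al., 2022; Shi and Chi, 2024; see also Lu et al., 2026). For deterministic or finitely supported rewards, this line of work has removed the factor $1/\delta$ (Wang et al., 2024) and reached much sharper sample complexities (Wang et al., 2026). However, (1) concerns rewards with a density. Their empirical law is singular with respect to the true law, so the ratio argument does not apply.

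The closest work on continuous rewards concerns contextual bandits. Si et al. (2023) compare quantile functions, assuming a density bounded away from zero. Kallus et al. (2022) bound $Z(\alpha)$ from below, using that assumption together with a positive lower bound on the dual variable. The hypotheses of (1) provide no lower bound on the density.

### 1.1 Our Contributions

First, we replace the localization of the dual variable by a one-line observation. If the dual objective at $\alpha$ is at least $2x$, then $Z(\alpha)\le e^{-2x/\alpha}$. Markov's inequality then gives

$$
Z(\alpha)\ \ge\ \mathbb P(X\le x)\,e^{-x/\alpha}\ \ge\ \mathbb P(X\le x)\sqrt{Z(\alpha)} .
$$

Thus $Z(\alpha)\ge\mathbb P(X\le x)^2$, however small $\alpha$ is. This yields a Lipschitz estimate for the robust mean at any bounded distribution, against perturbations that put no mass below its support (Lemma 3). We have not seen this argument in earlier work.

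Second, we deduce (1), and its companion for policy evaluation, from this estimate and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The proof uses no dual maximizer, no concavity and no Wasserstein concentration. It also needs no density, no minimum sample size and no excluded radius. We do not claim that the constant is sharp, or that it is smaller than the original one on every instance.

The other ingredients are known. The contraction step, the union bound over policies and the use of the $1/\alpha$-Lipschitz function $e^{-x/\alpha}$ all appear in Zhou et al. (2021). Deriving concentration of a risk estimate from Lipschitz continuity in the distribution is a standard method (Prashanth and Bhat, 2022). Up to sign, the robust mean is the entropic value-at-risk of Ahmadi-Javid (2012).

## 2 The Distributionally Robust Offline Learning Problem

### 2.1 Offline Data

Let $\mathcal S$ and $\mathcal A$ be finite, let $\gamma\in(0,1)$, and let $\Pi=\mathcal A^{\mathcal S}$ be the set of deterministic policies. At a pair $(s,a)$, the original environment has reward law $\nu^0_{s,a}$ and next-state law $p^0_{s,a}$. We observe i.i.d. tuples $(s_i,a_i,r_i,s_i')$, $1\le i\le n$. Given $(s_i,a_i)=(s,a)$, we have $r_i\sim\nu^0_{s,a}$ and $s'_i\sim p^0_{s,a}$.

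**Assumption 1 (Bounded rewards).** Every $\nu^0_{s,a}$ is supported in $[0,R_{\max}]$.

**Assumption 2 (Uniform states).** Each $s_i$ is uniform on $\mathcal S$.

**Assumption 3 (Overlap).** $\mathbb P(a_i=a\mid s_i=s)\ge\eta>0$ for all $(s,a)$.

These are the assumptions of Zhou et al. (2021), without their density requirement.

### 2.2 Robust Value and Regret

Fix $\delta>0$. An environment $(p,\nu)$ is *admissible* if $D_{\rm KL}(p_{s,a}\|p^0_{s,a})\le\delta$ and $D_{\rm KL}(\nu_{s,a}\|\nu^0_{s,a})\le\delta$ for every $(s,a)$.

**Definition 1.** The robust value of $\pi\in\Pi$ and the optimal robust value are

$$
V^\pi(s)=\inf_{(p,\nu)\text{ admissible}}\mathbb E^\pi_{p,\nu}\Big[\sum_{t\ge1}\gamma^{t-1}r_t\ \Big|\ s_1=s\Big],\qquad V^*(s)=\max_{\pi\in\Pi}V^\pi(s).
$$

**Definition 2.** The robust regret of $\pi$ is $R^{\rm rob}(\pi)=\|V^*-V^\pi\|_\infty$.

## 3 Policy Evaluation and Policy Learning

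### 3.1 Strong Duality

For a bounded random variable $X$ under a probability measure $P$, define the *robust mean*

$$
\rho_P(X)=\inf\{\mathbb E_QX:\ D_{\rm KL}(Q\|P)\le\delta\}.
$$

The following formula is classical (Hu and Hong, 2013). Section 5 recalls its proof.

**Lemma 1.** *Let $Z(\alpha)=\mathbb E_Pe^{-X/\alpha}$ and $g(\alpha)=-\alpha\log Z(\alpha)-\alpha\delta$. Then $\rho_P(X)=\sup_{\alpha>0}g(\alpha)$.*

In particular, $\rho_P(X)$ depends only on the distribution function $F$ of $X$, and we also write it as $\rho(F)$. By definition, it lies between the endpoints of the support, and adding a constant to $X$ adds the same constant to $\rho$.

### 3.2 Plug-in Evaluation and Value Iteration

Define the robust Bellman operators

$$
(T^\pi V)(s)=\rho_{\nu^0_{s,\pi(s)}}(r)+\gamma\,\rho_{p^0_{s,\pi(s)}}(V),\qquad (TV)(s)=\max_{\pi\in\Pi}(T^\pi V)(s).
$$

We use the basic facts of robust dynamic programming (Iyengar, 2005).

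**Proposition 1.** *The operators $T^\pi$ and $T$ are $\gamma$-contractions in $\|\cdot\|_\infty$, with fixed points $V^\pi$ and $V^*$. Every greedy policy, meaning one with $T^\pi V^*=TV^*$, satisfies $V^\pi=V^*$.*

*Proof.* The operator $T^\pi$ is the coordinatewise infimum of the ordinary evaluation operators of the admissible environments. These are monotone $\gamma$-contractions. Hence so is $T^\pi$, and its fixed point $W$ satisfies $W\le V^\pi$. The constraints at different pairs are separate, so for any $\xi>0$ a single environment attains $T^\pi W$ to within $\xi$ at all states. The value of $\pi$ in that environment is at most $W+\xi/(1-\gamma)$. Thus $W=V^\pi$.

Likewise, $T$ is a monotone $\gamma$-contraction. Its fixed point dominates every $V^\pi$, and it is fixed by $T^\pi$ whenever $\pi$ is greedy for it. $\square$

Let $\hat\nu_{s,a}$ and $\hat p_{s,a}$ be the empirical laws of the rewards and next states observed at $(s,a)$. At an unvisited pair, take arbitrary laws on $[0,R_{\max}]$ and $\mathcal S$. Replacing $(\nu^0,p^0)$ by $(\hat\nu,\hat p)$ defines $\hat T^\pi$, $\hat T$, $\hat V^\pi$ and $\hat V^*$, to which Proposition 1 also applies.

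Let $\hat\pi$ be any greedy policy of the empirical model. Then $\hat V^\pi$ and $\hat\pi$ are the outputs, at convergence, of Algorithms 1 and 2 of Zhou et al. (2021). All true and empirical values lie in $[0,R_{\max}/(1-\gamma)]$.

### 3.3 Theoretical Guarantee

For a bounded law with distribution function $F$ and smallest support point $\ell$, set

$$
q(F)=F\Big(\ell+\frac{\rho(F)-\ell}{3}\Big).
$$

Lemma 3 shows that $q(F)$ is always positive. Let $p_\wedge$ be the smallest positive entry of $p^0$. Identifying a law with its distribution function, put

$$
q_*=\min\Big\{p_\wedge,\ \min_{s,a}q(\nu^0_{s,a})\Big\}\in(0,1].
$$

This number depends only on $\nu^0$, $p^0$ and $\delta$. It is nonincreasing in $\delta$, so the bounds below stay finite as $\delta\downarrow0$.

**Theorem 1.** *Under Assumptions 1–3, fix $\pi\in\Pi$, $\varepsilon\in(0,1)$ and $n\ge1$. With probability at least $1-\varepsilon$,*

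$$
\|\hat V^\pi-V^\pi\|_\infty\le\frac{4R_{\max}}{q_*^2(1-\gamma)^2}\sqrt{\frac{|\mathcal S|\log(4|\mathcal S|/\varepsilon)}{\eta n}} .
$$

**Theorem 2.** *Under Assumptions 1–3, fix $\varepsilon\in(0,1)$.*

*(i) For every $n\ge1$, with probability at least $1-\varepsilon$,*

$$
R^{\rm rob}(\hat\pi)\le\frac{14R_{\max}}{q_*^2(1-\gamma)^2}\sqrt{\frac{|\mathcal S|^2\log(|\mathcal S||\mathcal A|/\varepsilon)}{\eta n}} .
$$

*(ii) Let $\Delta$ be the smallest positive value of $R^{\rm rob}$ on $\Pi$, with $\Delta=\infty$ if there is none. Then $R^{\rm rob}(\hat\pi)=0$ with probability at least $1-\varepsilon$ whenever*

$$
n>\frac{196\,R_{\max}^2|\mathcal S|^2\log(|\mathcal S||\mathcal A|/\varepsilon)}{q_*^4(1-\gamma)^4\,\eta\,\Delta^2}.
$$

Both theorems are proved in the supplementary sections below.

**Remark 1 (Recovering the original statement).** Part (i) is (1) with

$$
N=1,\qquad C=\frac{14R_{\max}\,\delta}{q_*^2(1-\gamma)}.
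$$

The original notation displays only the dependence of $C$ on $\nu^0$ and $p^0$, but the constant produced by the original proof also depends on $\gamma$ and $\delta$. It contains the factor $(1-\gamma)^{-1}\exp\{R_{\max}/(\underline\beta(1-\gamma))\}$, where $\underline\beta$ is a $\delta$-dependent lower bound on a dual maximizer (Case 2 in the proof of their Theorem 1). The second power of $1/(1-\gamma)$ is therefore present there too.

If $C$ is required to be free of $\gamma$ and $\delta$, part (ii) gives (1) with any $C>0$. The threshold $N$ then depends on $\varepsilon,\delta,\nu^0,p^0,\gamma$ and $\eta$, as the threshold in the original proof does. Section 8 shows that $\gamma$ must enter at least one of $C$ and $N$.

## 4 Conclusion

The regret bound (1) follows from one Lipschitz estimate, the DKW inequality and a contraction. The estimate is elementary because the exponential moment can be bounded from below wherever the dual objective is large, without knowing where that happens. It would be interesting to combine it with the sharper transition analyses cited above, and to find the best dependence on the lower tail of the rewards.

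# Supplementary Materials

## 5 Technical Lemmas

We begin with the two classical tools.

*Proof of Lemma 1.* Let $dP_\alpha=e^{-X/\alpha}\,dP/Z(\alpha)$. For every $Q$ with $D_{\rm KL}(Q\|P)\le\delta$, expanding $D_{\rm KL}(Q\|P_\alpha)$ gives

$$
\mathbb E_QX=g(\alpha)+\alpha\big(\delta-D_{\rm KL}(Q\|P)\big)+\alpha D_{\rm KL}(Q\|P_\alpha)\ \ge\ g(\alpha).
$$

Hence $\rho_P(X)\ge\sup g$.

The function $\alpha\mapsto D_{\rm KL}(P_\alpha\|P)$ is continuous and tends to $0$ as $\alpha\to\infty$. If it equals $\delta$ at some $\alpha$, then $Q=P_\alpha$ gives equality above. Otherwise every $P_\alpha$ is feasible, and $\rho_P(X)\le\mathbb E_{P_\alpha}X\le\sup g+\alpha\delta$. Now let $\alpha\downarrow0$. $\square$

**Lemma 2 (DKW inequality; Massart, 1990).** *Let $\hat F$ be the empirical distribution function of $m\ge1$ i.i.d. real random variables with arbitrary distribution function $F$. For all $t>0$,*

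$$
\mathbb P(\|\hat F-F\|_\infty>t)\le2e^{-2mt^2}.
$$

The next lemma is the main step.

**Lemma 3.** *Let $F$ be the distribution function of a law on $[0,M]$ with smallest support point $\ell$. Then $q(F)>0$, and for every distribution function $G$ of a law on $[\ell,M]$,*

$$
|\rho(G)-\rho(F)|\le\frac{4M}{q(F)^2}\,\|G-F\|_\infty .
$$

*Proof.* Translate both laws so that $\ell=0$. They remain supported in $[0,M]$. Write

$$
x=\rho(F)/3,\qquad q=q(F)=F(x),\qquad D=\|G-F\|_\infty .
$$

If $x>0$, then $q>0$ because $0$ is in the support of $F$. If $x=0$, Lemma 1 gives $\mathbb E_Fe^{-X/\alpha}\ge e^{-\delta}$ for all $\alpha$, and letting $\alpha\downarrow0$ gives $q=F(0)\ge e^{-\delta}$.

Both robust means lie in $[0,M]$, so the inequality is immediate if $D\ge q/2$ or if they are equal. Otherwise, label the two distribution functions $F_1,F_2$ so that $\rho(F_1)>\rho(F_2)$, and define $Z_j,g_j$ as in Lemma 1.

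Since $\rho(F_1)$ is positive and at least $3x$, it exceeds $2x$. It is therefore the supremum of $g_1(\alpha)$ over those $\alpha$ with $g_1(\alpha)\ge2x$. Fix such an $\alpha$ and omit it from the notation. Then $Z_1\le e^{-2x/\alpha}$, so

$$
Z_1\ge F_1(x)\,e^{-x/\alpha}\ge F_1(x)\sqrt{Z_1}.
$$

As $F_1(x)\ge q-D\ge q/2$, we obtain $Z_1\ge q^2/4$.

By Fubini's theorem, $\alpha Z_j=\int_0^\infty e^{-y/\alpha}F_j(y)\,dy$. Using $\log u\le u-1$,

$$
g_1-\rho(F_2)\ \le\ g_1-g_2\ =\ \alpha\log\frac{Z_2}{Z_1}\ \le\ \frac1{Z_1}\int_0^Me^{-y/\alpha}\big(F_2(y)-F_1(y)\big)\,dy\ \le\ \frac{4MD}{q^2}.
$$

Taking the supremum over these $\alpha$ completes the proof. $\square$

## 6 Proof of Theorem 1

Put $t=\sqrt{|\mathcal S|\log(4|\mathcal S|/\varepsilon)/(\eta n)}$. We may assume $t\le1/2$, since otherwise the claimed bound exceeds the range of the values.

At each pair $(s,\pi(s))$, consider two real random variables: the reward $r$ and the continuation value $V^\pi(s')$. The function $V^\pi$ does not depend on the data. Let $F$ be the distribution function of one of these $2|\mathcal S|$ variables, and let $\hat F$ be its empirical version, built from the $m$ visits to the pair.

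The count $m$ is binomial with parameters $n$ and $\mu\ge\eta/|\mathcal S|$. Conditionally on all the $(s_i,a_i)$, the $m$ observations are i.i.d. with distribution function $F$. Lemma 2 gives

$$
\mathbb P\big(m=0\text{ or }\|\hat F-F\|_\infty>t\big)\le2\,\mathbb Ee^{-2mt^2}=2\big(1-\mu(1-e^{-2t^2})\big)^n\le2e^{-n\mu t^2}\le\frac{\varepsilon}{2|\mathcal S|}.
$$

Here the conditional bound is trivial when $m=0$, and we used $1-e^{-2t^2}\ge t^2$ for $t\le1/2$.

Hence, with probability at least $1-\varepsilon$, every pair $(s,\pi(s))$ is visited and all $2|\mathcal S|$ deviations are at most $t$. Samples lie almost surely in the support of their law, so Lemma 3 applies with $G=\hat F$.

For a reward, take $M=R_{\max}$, and note that $q(F)\ge q_*$ by definition. For a continuation value, take $M=R_{\max}/(1-\gamma)$, and note that $q(F)\ge F(\ell)\ge p_\wedge\ge q_*$. Therefore

$$
\|\hat T^\pi V^\pi-T^\pi V^\pi\|_\infty\le\frac{4t}{q_*^2}\Big(R_{\max}+\frac{\gamma R_{\max}}{1-\gamma}\Big)=\frac{4R_{\max}t}{q_*^2(1-\gamma)} .
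$$

By Proposition 1,

$$
\|\hat V^\pi-V^\pi\|_\infty=\|\hat T^\pi\hat V^\pi-T^\pi V^\pi\|_\infty\le\gamma\|\hat V^\pi-V^\pi\|_\infty+\frac{4R_{\max}t}{q_*^2(1-\gamma)} .
$$

Rearranging proves the theorem. $\square$

## 7 Proof of Theorem 2

The regret is zero if $|\mathcal A|=1$, so assume $|\mathcal A|\ge2$. By Proposition 1, some $\pi^*$ has $V^{\pi^*}=V^*$, and $\hat V^{\hat\pi}\ge\hat V^{\pi^*}$. Thus, at every state,

$$
0\le V^*-V^{\hat\pi}\le(V^{\pi^*}-\hat V^{\pi^*})+(\hat V^{\hat\pi}-V^{\hat\pi})\le2\max_{\pi\in\Pi}\|\hat V^\pi-V^\pi\|_\infty .
$$

Apply Theorem 1 to each of the $|\mathcal A|^{|\mathcal S|}$ policies, with failure probability $\varepsilon/|\mathcal A|^{|\mathcal S|}$. Since $|\mathcal A|\ge2$,

$$
\log\big(4|\mathcal S||\mathcal A|^{|\mathcal S|}/\varepsilon\big)\le\log4+|\mathcal S|\log(|\mathcal S||\mathcal A|/\varepsilon)\le3|\mathcal S|\log(|\mathcal S||\mathcal A|/\varepsilon).
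$$

A union bound and $8\sqrt3<14$ give (i). For $n$ as in (ii), the bound in (i) is smaller than $\Delta$, so the regret must be zero. $\square$

## 8 Dependence on the Discount Factor

This section justifies the last sentence of Remark 1 and is not used in the proofs above.

Take states $0,1,2,3$, actions $a,b$, and a uniform behavior policy. Rewards are uniform on $[0,1]$ at states $0$ and $1$, on $[2,3]$ at state $2$, and on $[4,5]$ at state $3$. The transitions are as follows.

- From state $0$, action $a$ leads to state $1$ and action $b$ leads to state $2$.
- At state $1$, either action stays with probability $e^{-\delta}$ and otherwise leads to state $3$.
- States $2$ and $3$ are absorbing.

Staying at state $1$ with probability one is admissible. Hence choosing $a$ at state $0$ incurs regret $2\gamma/(1-\gamma)$.

Fix a large $n$. By the central limit theorem, with probability at least $1/3$ all pairs are visited and $\hat p_{1,a}(1)<e^{-\delta}$. On this event, the compact KL ball around $\hat p_{1,a}$ excludes the point mass at state $1$. Since $\hat p_{1,a}$ has finitely many possible values, every law in the ball moves to state $3$ with probability at least some deterministic $c_n>0$.

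Let $\tau$ be geometric on $\{1,2,\dots\}$ with parameter $c_n$. For $\gamma\ge1/2$ close enough to $1$,

$$
(1-\gamma)\hat V^*(1)\ge4\,\mathbb E\gamma^\tau>3\ge(1-\gamma)\hat V^*(2).
$$

So $\hat\pi(0)=a$, and $(1-\gamma)R^{\rm rob}(\hat\pi)=2\gamma\ge1$ with probability at least $1/3$. If $C$ and $N$ were both independent of $\gamma$, this would contradict (1) for $\varepsilon=1/4$ and large $n$.
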